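# All or Nothing Is Optimal: The Average Communication Cost of Distributed Private Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The All-or-Nothing mechanism finds heavy hitters under local differential privacy without shared randomness: each user sends either a whole hash function or nothing. We determine how much communication such silence can save. For a large universe of size $d$ and $n$ users who send $b$ bits each on average, the optimal error is

$$\frac{1+o(1)}{\sinh(\epsilon/2)}\sqrt{\frac{2\ln d}{n}\cdot\max\Big\{1,\frac{\log_2(n\log_2 d)}{2b}\Big\}}.$$

An explicit polynomial-time algorithm comes within any fixed factor $1+\eta$ of this value, and for constant $b$ every optimal algorithm keeps almost all users silent. When users do not know $n$, we determine the cost up to a constant factor for every regular error profile.

## 1 Introduction

Private telemetry is collected from many devices and for many events, so the total number of bits uploaded matters. This total is governed by the *average* message length, which can be far below the maximum if devices may skip a report.

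In the heavy hitters problem, user $i\in[n]$ holds an item $v_i\in[d]$, and $f(v)$ is the fraction of users holding $v$. Each user sends the output of a randomizer $Q$. It is $\epsilon$-*locally differentially private* ($\epsilon$-LDP) if $Q(z|v)\le e^\epsilon Q(z|v')$ for all messages $z$ and items $v,v'$. A *frequency oracle* provides an estimate $\hat f(v)$ for every item. A *heavy hitters algorithm* lists at most $n$ items with estimates, and unlisted items receive estimate zero. Either has *error* $\alpha$ if, on every input, $\max_v|\hat f(v)-f(v)|\le\alpha$ with probability at least $2/3$. Throughout, $\epsilon>0$ is fixed, $\log$ is base 2, and *efficient* means polynomial time in $n$ and $\log d$.

With shared randomness, the optimal error is $\Theta(\sqrt{\log d/n})$, and it is attained efficiently with $O(1)$ bits per user [4, 3, 5, 18]. The authors of [1] argue that shared randomness is hard to deploy, and propose the All-or-Nothing (AoN) mechanism to avoid it. A user draws a private hash function, and her item only affects whether she sends it. For $d\ge n$, AoN sends $\Theta(\log d)$ bits on average. Its stated error is $O(\sqrt{\log d/n})$ as an oracle and $O(\sqrt{\log d\log n/n})$ for heavy hitters.

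Later oracles without shared randomness improve the constants and the dependence on $\epsilon$, still with $\Theta(\log d)$ bits [9, 6, 14]. Closest to our work, Acharya and Sun [2] show that if *every* message has $t$ bits, the error is $\Omega(2^{-t})$ for large enough $n$ and $d$. Optimal error therefore needs a maximum length of $\Omega(\min\{\log n,\log d\})$. That theorem does not address AoN's distinguishing feature, and we know of no work on the following question.

*"If users share no randomness but may stay silent, what accuracy do $b$ bits per user buy, and is all-or-nothing the best way to spend them?"*

**Definition 1.** *An algorithm is distributed if all users run the same randomizer $Q:[d]\to\{0,1\}^*$ with independent coins. Silence is the empty string. The average length is $\max_v\mathbf E|Q(v)|$. The algorithm is oblivious if $Q$ depends only on $\epsilon$ and $d$, and not on $n$.*

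The definition in [1] includes obliviousness. We treat both versions, and their answers differ.

**Our results.** Put

$$\kappa=\frac{(e^\epsilon-1)^2}{4e^\epsilon}=\sinh^2\frac\epsilon2,\qquad \ell=\tfrac12\log(n\log d),\qquad E=\sqrt{\frac{2\ln d}{\kappa n}\max\Big\{1,\frac\ell b\Big\}}.$$

**Theorem 1.** *Let $n\to\infty$, with $d=d(n)$ and $b=b(n)\ge1$ such that $\log n=o(\log d)$ and $E\to0$. Among $\epsilon$-LDP distributed algorithms of average length at most $b$:*

1. *Every heavy hitters algorithm has error at least $(1-o(1))E$.*
2. *For every fixed $\eta>0$, an explicit and efficient heavy hitters algorithm has error at most $(1+\eta)E$, with failure probability at most $1/n$.*
3. *Both statements hold for frequency oracles with $E/2$ in place of $E$.*

So one bit per user on average gives error of order $\sqrt{\log d\log n/n}$, the guarantee for which AoN spends $\Theta(\log d)$ bits. A maximum length of one bit gives constant error [2].

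Section 3.2 adds three facts.

- When $b\le\ell$, every asymptotically optimal algorithm spends almost all its bits on messages of length $(1\pm o(1))\ell$. In this sense all-or-nothing is forced.
- When $\log d=n^{o(1)}$, optimal error needs about $\log n$ bits in the longest message but only $\frac12\log n$ on average.
- In that same range, giving each user a different randomizer does not help.

For oblivious algorithms, fix a nondecreasing $\varphi:\mathbb N\to[1,\infty)$ with $\varphi(2j)=O(\varphi(j))$. Let $m=\lceil\log d\rceil$.

**Theorem 2.** *The least average length at which an oblivious $\epsilon$-LDP distributed algorithm has error $O\big(\sqrt{\varphi(\lceil\log n\rceil)\log d/n}\big)$ for all $n\ge2$ is*

$$\Theta(S_\varphi),\qquad S_\varphi=\sum_{j=\lceil\log m\rceil}^{m}\frac1{\varphi(j)},$$

*as $d\to\infty$. This holds for heavy hitters and for frequency oracles, and the upper bound is efficient.*

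Taking $\varphi=1$ shows that AoN's $\Theta(\log d)$ bits are necessary for its oracle guarantee, and that they suffice for efficient heavy hitters without the $\sqrt{\log n}$ loss. Taking $\varphi(j)=j$ shows that AoN's heavy hitters guarantee costs only $\Theta(\log\log d)$ bits.

**Techniques and credit.** For error $\alpha$, the lower bound shows that messages much shorter than $\log(\log d/\alpha)\approx\ell$ bits are useless. Our mechanism uses messages of about that length to *nominate* candidates, and rare longer messages to *check* them.

Producing a short candidate list and then filtering it is familiar from group testing [12], where condensers have also been used [7]. The link between condensers and list recovery is standard [11]. Prefix search comes from [3, 17, 18], and Reed–Solomon fingerprints are standard in deterministic sketching [13]. The constant $\kappa$ is known from optimal mean-square estimation [19]. The lower bound uses the method of types [8].

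Our results are asymptotic. In particular, the exponent of the server's running time in Theorem 1 grows as $\eta\to0$.

## 2 The Nominate-and-Check Mechanism

Fix $\eta\in(0,1/20]$. We obtain error $(1+O(\eta))E$, which suffices after rescaling $\eta$. Constants may depend on $\epsilon$ and $\eta$, and $n$ is large.

### 2.1 Three Tools

**AoN until it speaks.** Take a prime $p$ and a set $I\subset\mathbb F_p$ of density $\rho$. Identify $s$-bit strings with distinct vectors over $\mathbb F_p$. Let $h(x)=1$ if a uniformly random affine form maps $x$ into $I$, and $h(x)=0$ otherwise. This family is pairwise independent, and $h$ takes $s+O(1)$ bits to write.

The procedure $\mathrm{Speak}(x)$ draws $h$ and accepts it with probability $1$ if $h(x)=1$ and $e^{-\epsilon}$ otherwise. It repeats until it accepts, and outputs the accepted $h$. This is essentially PI-RAPPOR [9]. The acceptance probability does not depend on $x$, so Speak is $\epsilon$-LDP. By pairwise independence, its output satisfies

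$$\Pr[h(x')=1]=\rho\quad(x'\ne x),\qquad \Pr[h(x)=1]=\rho':=\frac{\rho e^\epsilon}{1+\rho(e^\epsilon-1)}.$$

At $\rho=1/(e^\epsilon+1)$ we have $\rho'=1/2$ and $\rho(1-\rho)/(\rho'-\rho)^2=1/\kappa$. We fix $p$ and $I$ so that this ratio is at most $(1+\eta)/\kappa$.

All our clients have the same form. Independently of her item $v$, a user either stays silent or draws a *label* $\lambda$, which names a map $F_\lambda$. In the second case she sends $\lambda$ and $\mathrm{Speak}(F_\lambda(v))$. Every such client is $\epsilon$-LDP.

A *test* consists of a set $Y$ of labels, of total probability $\pi$, and a target string $x_\lambda$ for each $\lambda\in Y$. Its *value* and *estimate* are

$$\mu=\frac1n\sum_i\Pr[F_\lambda(v_i)=x_\lambda\mid\lambda\in Y],\qquad \hat\mu=\frac1{\pi n}\sum_{i:\lambda_i\in Y}\frac{h_i(x_{\lambda_i})-\rho}{\rho'-\rho}.$$

**Lemma 1.** *Let $B=1/(\rho'-\rho)$. For a fixed test and $0<\tau\le1$, each of the events $\hat\mu\ge\mu+\tau$ and $\hat\mu\le\mu-\tau$ has probability at most*

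$$\exp\Big(-\frac{\pi n\tau^2}{2(1+\eta)/\kappa+2B^2(\mu+\tau)}\Big)\le e^{-c\pi n\tau^2},$$

*where $c>0$ is a constant.*

*Proof.* The users' contributions to $\pi n\hat\mu$ are independent and bounded by $B$ in absolute value. Given a label in $Y$, a user who matches the target contributes mean $1$. Any other user contributes mean $0$ and second moment at most $(1+\eta)/\kappa$. The sum therefore has mean $\pi n\mu$ and variance at most $\pi n((1+\eta)/\kappa+B^2\mu)$. Apply Bernstein's inequality. ∎

**Fingerprints.** Cut a string $u$ into $s$-bit pieces and read them as the coefficients of a polynomial over $\mathbb F_{2^s}$. Let $G_x(u)$ be its value at $x\in\mathbb F_{2^s}$. For uniform $x$, two distinct strings of length $q$ collide with probability at most $q/2^s$, and they never collide if $q\le s$. The field can be constructed deterministically in time $\mathrm{poly}(s)$ [16].

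**A condenser.** We use the following theorem of Raz [15] (see also [20]).

> For all constants $\delta,\beta,\zeta>0$ there is a polynomial-time family $\mathrm{Con}:\{0,1\}^N\times\{0,1\}^{O(1)}\to\{0,1\}^{N'}$, with $N'=\Theta(N)$, such that if $X$ has min-entropy at least $\delta N$ and $U$ is an independent uniform seed, then $\mathrm{Con}(X,U)$ is within total variation distance $\zeta$ of a distribution of min-entropy at least $(1-\beta)N'$.

**Lemma 2.** *Fix $\gamma\in(0,1)$ and a sufficiently large integer $A$. For large $r$ and $N=Ar$, there are $D=O(1)$ polynomial-time maps $C_1,\dots,C_D:\{0,1\}^N\to\{0,1\}^r$ with the following property. If $T\subseteq\{0,1\}^r$ and $|T|\le2^{(1-\gamma)r}$, then fewer than $2^{\gamma N}$ strings $u$ have $C_y(u)\in T$ for more than $\gamma D$ indices $y$.*

*Proof.* Take $\delta=\gamma$, $\beta=\gamma^2/8$ and $\zeta=\gamma/4$, and let $A$ be large enough that $N'\ge r$. Mark $q=\lfloor N'/r\rfloor=O(1)$ disjoint $r$-bit windows in the output, so that $qr\ge N'/2$. An index $y$ is a seed together with a window, and $C_y$ returns that window.

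Let $T'$ be the set of outputs with at least $\gamma q/2$ windows in $T$. Its density is at most $2^q2^{-\gamma^2qr/2}\le2^{q-\gamma^2N'/4}$. Every $u$ as in the statement lands in $T'$ for at least a $\gamma/2$ fraction of seeds. If there were at least $2^{\gamma N}$ such strings, a uniform one would land in $T'$ with probability at most $\gamma/4+2^{q-\gamma^2N'/8}<\gamma/2$, a contradiction. ∎

### 2.2 Client Protocol

Set

$$w=\frac{\min\{1,b/\ell\}}{1+5\eta},\qquad \alpha=\sqrt{\frac{2(1+20\eta)\ln d}{\kappa nw}},\qquad r=\Big\lceil\log\frac{n^\eta}{\alpha}\Big\rceil.$$

Then $\alpha=\sqrt{(1+20\eta)(1+5\eta)}\,E\to0$. Also $\alpha\ge n^{-1/2}$, $m\le n$ and $\eta\log n\le r\le\log n$.

Apply Lemma 2 with $\gamma=\min\{\eta/2,\,c\eta^3/(2\kappa)\}$ and $A\ge3/(\gamma\eta)$. Then $N=O(\log n)$ and $2^{\gamma N}\ge n^3$. Pad each item to $L=\lceil m/N\rceil$ blocks $v^1,\dots,v^L$ of $N$ bits. Let $s=\lceil\log(LN/(\eta\alpha))\rceil$.

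> **Algorithm 1: Client**
>
> Input: an item $v$.
>
> 1. With probability $1-w$, send nothing and stop.
> 2. Draw $j\in[L]$ uniformly.
> 3. With probability $1-\eta$, *nominate*: draw $y\in[D]$ uniformly, and send $(0,j,y)$ and $\mathrm{Speak}(C_y(v^j))$.
> 4. Otherwise, *check*: draw $x\in\mathbb F_{2^s}$ uniformly, and send $(1,j,x)$ and $\mathrm{Speak}(G_x(v^1\cdots v^j))$.

**Lemma 3.** *Algorithm 1 is $\epsilon$-LDP. Its average length is at most $b$, and its maximum length is at most $2\ell+\log m+O(1)$.*

*Proof.* The client has the form described in Section 2.1, so it is private. We have $\log(m/\alpha)\le\ell+O(1)$. A nomination therefore takes at most $\log m+r+O(1)\le(1+2\eta)\ell+O(1)$ bits. A check takes at most $\log m+2s+O(1)\le\log m+2\ell+O(1)\le3\ell+O(1)$ bits. The average is at most $w((1+4\eta)\ell+O(1))\le b$. ∎

### 2.3 Server Protocol

For a block $u$ and a set $Y\subseteq[D]$, let $\mathrm{nom}_j(u,Y)$ be the estimate of the test with labels $(0,j,y)$, $y\in Y$, and targets $C_y(u)$. For a string $\sigma$ of $j$ blocks, let $\mathrm{chk}(\sigma)$ be the estimate of the test with all labels $(1,j,x)$ and targets $G_x(\sigma)$.

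> **Algorithm 2: Server**
>
> 1. Let $K_0$ contain only the empty string. For $j=1,\dots,L$, do steps 2 and 3.
> 2. Call $u\in\{0,1\}^N$ a *nominee* if $\mathrm{nom}_j(u,Y)\ge(1-\eta)\alpha$ for every $Y$ with $|Y|\ge(1-\eta)D$.
> 3. Let $K_j$ consist of the strings $\sigma u$ such that $\sigma\in K_{j-1}$, $u$ is a nominee, and $\mathrm{chk}(\sigma u)\ge(1-\eta)\alpha$. Abort if $|K_j|>2/\alpha$.
> 4. Output each $v\in K_L$ with the estimate $\mathrm{chk}(v)$.

The server is efficient because $2^N=n^{O(1)}$ and $D=O(1)$. Requiring every large $Y$ to pass prevents a few crowded values of the maps $C_y$ from nominating a block.

**Lemma 4.** *With probability at least $1-1/n$, every item of frequency at least $\alpha$ is listed, and every listed estimate is within $2\eta\alpha$ of the truth.*

*Proof.* Fix the input. Let $T_j$ be the set of $r$-bit strings that, for some $y$, equal $C_y(v_i^j)$ for more than $\eta\alpha n$ users $i$. Then

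$$|T_j|\le D/(\eta\alpha)\le n^{\eta/2}/\alpha\le2^{(1-\gamma)r}.$$

Let $X_j$ be the set of fewer than $2^{\gamma N}$ exceptional blocks that Lemma 2 gives for $T_j$. Let $H_j$ be the set of $j$-block prefixes of frequency at least $\alpha/2$. These sets do not depend on the users' coins. Since $N=o(m)$,

$$\frac{\kappa nw\alpha^2}{2L}=(1+20\eta-o(1))\,N\ln2.\tag{1}$$

*All nominees lie in $X_j$.* For $u\notin X_j$, the set $Y=\{y:C_y(u)\notin T_j\}$ has size at least $(1-\eta)D$. Its test has $\mu\le\eta\alpha$ and $\pi\ge(1-\eta)^2w/L$. Nominating $u$ requires an upward deviation of at least $(1-2\eta)\alpha$. Because $\alpha\to0$, the exponent in Lemma 1 is at least

$$\frac{(1-\eta)^2(1-2\eta)^2}{1+2\eta}\cdot\frac{\kappa nw\alpha^2}{2L}\ \ge\ (1-8\eta)(1+20\eta-o(1))N\ln2\ \ge\ (1+\eta)N\ln2.$$

A union bound over $j$ and $u$ gives failure probability at most $L2^{-\eta N}\le n^{-5}$.

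*The other relevant tests are accurate.* By Lemma 1, equation (1) and the choice of $\gamma$, a test with $\pi\ge\eta w/L$ deviates by $\eta\alpha$ or more with probability at most $2\cdot2^{-4\gamma N}$. We apply this, for every $j$, to:

- each $\mathrm{nom}_j(u,Y)$ with $|Y|\ge(1-\eta)D$, where $u$ is the $j$-th block of at least $\alpha n$ users;
- each $\mathrm{chk}(\sigma u)$ with $\sigma\in H_{j-1}$ and $u\in X_j$.

These are $O(n^22^{\gamma N})$ fixed tests. Except with probability $O(n^{-7})$, all of them deviate by less than $\eta\alpha$.

*Induction.* Assume both events. Every block of frequency at least $\alpha$ is a nominee, since all its tests have value at least $\alpha$. A prefix of frequency $f$ has check value in $[f,f+\eta\alpha]$. If $K_{j-1}\subseteq H_{j-1}$, every check made at step $j$ is among the accurate tests, so it lies in $(f-\eta\alpha,f+2\eta\alpha)$.

By induction, $K_j$ contains every prefix of frequency at least $\alpha$, and only prefixes of frequency at least $(1-3\eta)\alpha\ge\alpha/2$. Thus $K_j\subseteq H_j$ and the server does not abort. The case $j=L$ proves the lemma. ∎

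Lemmas 3 and 4 prove part 2 of Theorem 1.

## 3 Lower Bounds

### 3.1 Short Messages Are Useless

Let $\bar Q$ be the law of the message for a uniform item $v$, and ignore messages of probability zero. For each $z$, the ratio $Q(z|v)/\bar Q(z)$ has mean $1$ and lies in some interval $[\theta,e^\epsilon\theta]$. Hence

$$\mathrm{Var}_v\big(Q(z|v)/\bar Q(z)\big)\le(e^\epsilon\theta-1)(1-\theta)\le\kappa.\tag{2}$$

We also use $\psi(x)=(1+x)\ln(1+x)-x$. It satisfies $0\le\psi(x)\le x^2/(2(1-\eta))$ for $x\ge-\eta$. The next lemma is a standard change of measure.

**Lemma 5.** *Let $\mathcal V\subseteq[d]^k$. For each $V\in\mathcal V$, let $P_V$ be a law of the transcript under which the server lists all entries of $V$ with probability at least $1/2$. Suppose $P_V\le\Gamma e^{\Lambda_V}R$ pointwise for a single law $R$, and that under $P_V$ the function $\Lambda_V$ has mean at most $I$ and variance at most $J$. Then*

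$$\ln|\mathcal V|-k\ln n\le\ln(4\Gamma)+I+2\sqrt J.$$

*Proof.* Let $A_V$ be the event that all entries of $V$ are listed. By Chebyshev's inequality, $\Lambda_V\le I+2\sqrt J$ with probability at least $3/4$. So $1/4\le\Gamma e^{I+2\sqrt J}R(A_V)$. Lists have at most $n$ items, so $\sum_VR(A_V)\le n^k$. Sum over $V$. ∎

**Lemma 6.** *Let $n\to\infty$, $d\ge n^2$ and $n^{-1/2}\le\alpha=o(1)$. Let $S$ be a set of $M$ strings with $\alpha M\ln n=o(\ln d)$. If an $\epsilon$-LDP distributed heavy hitters algorithm has error $\alpha$, then $w=\bar Q(S^c)$ satisfies*

$$\kappa nw\alpha^2\ge(2-o(1))\ln(d/n).$$

*Proof.* We plant so many heavy items that the counts of the messages in $S$ cannot describe them.

Fix a small $\eta>0$, and put $a=(1+\eta)\alpha$ and $k=\lfloor\eta/a\rfloor$. For $V\in[d]^k$, each user independently holds $V_j$ with probability $a$ for each $j$, and a uniform item with the remaining probability. By Chernoff's bound, all entries of $V$ have frequency above $\alpha$ with probability $1-o(1)$. They are therefore all listed with probability at least $1/2$.

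A single message has law $\bar Q(z)(1+x_V(z))$, where

$$x_V(z)=a\sum_{j=1}^k\Big(\frac{Q(z|V_j)}{\bar Q(z)}-1\Big),\qquad 1-\eta\le1+x_V(z)\le e^\epsilon.$$

Let $\chi_V=\sum_{z\notin S}\bar Q(z)x_V(z)^2$. For uniform $V$ the $k$ summands of $x_V(z)$ are independent and centered, so (2) gives $\mathbf E\chi_V\le ka^2\kappa w$. Let

$$\mathcal V=\{V:\chi_V\le ka^2\kappa w/(1-\eta)\}.$$

By Markov's inequality, $|\mathcal V|\ge\eta d^k$.

The *pattern* of a transcript $(z_1,\dots,z_n)$ replaces each message outside $S$ by a star. Its *type* records how often each string of $S$ occurs. There are at most $\Gamma=(n+1)^M$ types. Define $R$ by choosing a uniform type, then a uniform pattern of that type, and then filling the stars independently from $\bar Q(\cdot\mid S^c)$. If $w=0$, fill them arbitrarily and take $\Lambda_V=0$ below.

Under $P_V$, patterns of the same type are equally likely, and given the pattern the starred messages are independent. Let $\bar x_V$ be the mean of $x_V$ under $\bar Q(\cdot\mid S^c)$. Then

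$$P_V\le\Gamma e^{\Lambda_V}R,\qquad \Lambda_V=\sum_{i:z_i\notin S}\ln\frac{1+x_V(z_i)}{1+\bar x_V}.$$

Under $P_V$,

$$\mathbf E\Lambda_V=n\Big(\sum_{z\notin S}\bar Q(z)\psi(x_V(z))-w\psi(\bar x_V)\Big)\le\frac{n\chi_V}{2(1-\eta)},$$

$$\mathrm{Var}\,\Lambda_V\le\frac{ne^\epsilon}{(1-\eta)^2}\sum_{z\notin S}\bar Q(z)(x_V(z)-\bar x_V)^2\le\frac{ne^\epsilon\chi_V}{(1-\eta)^2}.$$

Put $Z=na^2\kappa w/(2(1-\eta)^2)$. Lemma 5 gives

$$k\ln(d/n)\le\ln(4/\eta)+M\ln(n+1)+kZ+O(\sqrt{kZ}).$$

By hypothesis, the first two terms on the right are $o(k\ln(d/n))$. Hence $Z\ge(1-o(1))\ln(d/n)$. Let $\eta\to0$. ∎

**Proof of Theorem 1, parts 1 and 3.** For part 1, we may assume that the error $\alpha$ lies in $[n^{-1/2},E]$, since $n^{-1/2}=o(E)$. Let $S$ be the set of strings shorter than $t=\lfloor\ell-4\log\log n\rfloor$. Then $M\le\sqrt{n\log d}/\log^4n$. Since $E=O(\sqrt{\log d\log n/n})$, Lemma 6 applies. Markov's inequality gives $w\le\min\{1,b/t\}$. As $t=(1-o(1))\ell$ and $\ln(d/n)=(1-o(1))\ln d$, we get $\alpha\ge(1-o(1))E$.

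For the upper bound in part 3, run Algorithm 2 and answer $\alpha/2$ on every unlisted item. By Lemma 4 the error is at most $\alpha/2$.

For the lower bound, take an oracle with error $a\ge n^{-1/2}$ and list the items whose estimate exceeds $(1+\eta)a$, truncating the list at $n$ items. When the oracle succeeds, there are at most $1/(\eta a)\le n$ such items, and the list has error at most $(2+\eta)a$. Apply part 1 and let $\eta\to0$. ∎

### 3.2 The Shape of Optimal Algorithms

We keep the assumptions of Theorem 1.

**Corollary 1.** *If $b\le\ell$ and a heavy hitters algorithm has error $(1+o(1))E$, then all but $o(b)$ of a user's expected bits are spent on messages of length $(1\pm o(1))\ell$. If also $b=O(1)$, each user is silent with probability $1-o(1)$.*

*Proof.* Let $W$ be the message length for a uniform item, and let $t$ be as above. Lemma 6 gives $t\Pr[W\ge t]\ge(1-o(1))b$. Since $\mathbf EW\le b$, both $\mathbf E[W\mathbf 1_{W<t}]$ and $\mathbf E(W-t)_+$ are $o(b)$. This proves the first claim, and it gives $\Pr[W>0]\le o(b)+b/t$. By privacy, these upper bounds hold for each fixed item up to a factor $e^\epsilon$. ∎

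The rare longer messages cannot be removed. The next statement is the analogue of Ganguly's bound for deterministic sketches [10].

**Proposition 1.** *A distributed algorithm with $M=o(n)$ possible messages has error at least $1/(6\sqrt M)$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the span of the vectors $Q(z|\cdot)$. This span contains the all-ones vector. Since $\operatorname{tr}\Pi\le M$, some $v$ has $\Pi_{vv}\le M/d\le1/2$. The vector $\xi=e_v-\Pi e_v$ sums to zero and satisfies

$$\xi_v\ge1/2,\qquad \|\xi\|_1\le1+\sqrt{d\,\Pi_{vv}}\le2\sqrt M.$$

Normalize its positive and negative parts to probability vectors, and draw the users' items independently from one or the other. The transcripts have the same law. In the first case $f(v)\ge1/(3\sqrt M)$ with probability $1-o(1)$, and in the second $f(v)=0$. ∎

When $\log d=n^{o(1)}$, error $O(\sqrt{\log d/n})$ thus requires maximum length $(1-o(1))\log n$. With $b=\ell$, Algorithm 1 matches this maximum and has half that length on average.

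The model of [2] allows each user her own randomizer. Our lower bound extends to it.

**Proposition 2.** *If $\log d=n^{o(1)}$, the lower bounds of Theorem 1 also hold when user $i$ runs her own $\epsilon$-LDP randomizer $Q_i$ with independent coins, and $b$ bounds the mean of the users' average lengths.*

*Proof.* As before, assume $n^{-1/2}\le\alpha\le E$. Let $S$ be the set of strings shorter than $t=\lfloor\log(1/(\alpha\ln n))\rfloor=(1-o(1))\ell$, so that $|S|=o(1/\alpha)$. Let $w\le\min\{1,b/t\}$ be the mean of $\bar Q_i(S^c)$. Fix a small $\eta>0$ and put $a=(1+2\eta)\alpha$.

Let $\Pi^i$ project orthogonally onto the span of the all-ones vector and the vectors $Q_i(z|\cdot)$, $z\in S$. Its rank is $M_i=o(1/\alpha)$. Define the probability vector

$$\nu_i(u)=(1-\eta)/d+\eta\,\Pi^i_{uu}/M_i.$$

Call $v$ *good* for $i$ if $\Pi^i_{vv}\le M_i/(\eta^2d)$, and *bad* otherwise. Each user has at most $\eta^2d$ bad items, so at most $\eta d$ items are bad for more than $\eta n$ users. For good $v$,

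$$|\Pi^i_{uv}|\le\sqrt{\Pi^i_{uu}\Pi^i_{vv}}\le M_i\nu_i(u)/\eta^2.\tag{3}$$

Hence $\nu_i+a(e_v-\Pi^ie_v)$ is a probability vector with mass at least $a$ at $v$. To plant $v$, draw user $i$'s item from this vector if $v$ is good for $i$, and from $\nu_i$ otherwise.

Let $R_i\ge(1-\eta)\bar Q_i$ be the message law under $\nu_i$, and write the planted message law as $R_i(1+x_{i,v})$. Then $x_{i,v}$ vanishes on $S$, and (3) gives $|x_{i,v}|\le a(e^\epsilon+M_i/\eta^2)=o(1)$. Put $\chi_v=\sum_{i,z}R_i(z)x_{i,v}(z)^2$. Since $\Pi^i$ fixes constant vectors, (2) gives

$$\|Q_i(z|\cdot)-\Pi^iQ_i(z|\cdot)\|_2^2\le d\kappa\,\bar Q_i(z)^2.$$

So $\chi_v$ has mean at most $na^2\kappa w/(1-\eta)$ over uniform $v$.

By Markov's inequality, at least $\eta d$ items are good for at least $(1-\eta)n$ users and satisfy $\chi_v\le\chi:=na^2\kappa w/((1-\eta)(1-2\eta))$. When planted, each has frequency above $\alpha$ with probability $1-o(1)$. Its log-likelihood ratio against $\prod_iR_i$ has mean at most $(\frac12+o(1))\chi$ and variance $O(\chi)$. Lemma 5 with $k=\Gamma=1$ gives $\chi\ge(2-o(1))\ln d$. Let $\eta\to0$. The bound for oracles follows by the same reduction as before. ∎

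## 4 Users Who Do Not Know $n$

We now prove Theorem 2. We use Speak with $\eta=1/20$.

### 4.1 Client Protocol

Append $m$ zeros to each item, and let $s_0=\lceil\log m\rceil$. A user either stays silent or draws a scale $s\in\{s_0,\dots,2m\}$, in such a way that

$$\Pr[\text{she speaks and }s\ge q]=1/\varphi(q)\qquad(s_0\le q\le2m).$$

If she speaks, she draws $j\in[2m]$ and $x\in\mathbb F_{2^s}$ uniformly. She sends $(s,j,x)$ and $\mathrm{Speak}(G_x(v[1..j]))$.

This client is oblivious and $\epsilon$-LDP, and its message has $O(s)$ bits. By the assumptions on $\varphi$, the average length is

$$O\Big(\frac{s_0}{\varphi(s_0)}+\sum_{q=s_0+1}^{2m}\frac1{\varphi(q)}\Big)=O(S_\varphi).$$

### 4.2 Server Protocol

Clients cannot choose a block length suited to $n$. The server instead averages over a sliding window of prefix lengths, in the spirit of sequential decoding.

Let $\alpha=C\sqrt{\varphi(\lceil\log n\rceil)m/n}$ for a large constant $C$. If $\alpha\ge1$, output the empty list. Otherwise $n>m$. Put $t=\min\{\lceil\log n\rceil,m\}$ and use only labels with $s\ge2t$. If $t=m$, these fingerprints never collide. Otherwise they collide with probability at most $2m/n^2\le\alpha/8$.

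For a string $u$ of length $j\in[t,2m]$, consider the test with prefix lengths $i=j-t+1,\dots,j$ and targets $G_x(u[1..i])$. Writing $f$ also for prefix frequencies, its value satisfies

$$f(u)\le\mu\le f(u[1..j-t])+\alpha/8.\tag{4}$$

Here $\pi=t/(2m\varphi(2t))$, so $\pi n\alpha^2=\Omega(C^2t)$. For large $C$, Lemma 1 shows that the estimate deviates by $\alpha/8$ or more with probability at most $2^{-10t}$.

The server starts with all strings of length $t$. It keeps those with estimate at least $\alpha/2$, extends them by one bit, and repeats. Beyond position $m$ it appends only zeros. It lists the survivors of length $2m$ with their estimates. It aborts if it keeps more than $2^{2t}$ strings of one length or would list more than $n$. Since $2^t\le2n$, it is efficient.

Call $u$ *plausible* if deleting its last $\min\{t+1,|u|\}$ bits leaves a prefix of some user's padded item. The users hold at most $2^t$ distinct items, and $m\le2^t$. So there are at most $2^{3t+2}$ plausible strings with length in $[t,2m]$. With probability at least $1-2^{-5t}$, all their tests deviate by less than $\alpha/8$.

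On that event, (4) shows that a kept plausible string has $f(u[1..j-t])>0$, so its extensions are plausible. By induction, only plausible strings are tested, and at most $2^{2t}$ are kept at each length. Every item of frequency at least $\alpha$ survives. At length $2m$, both frequencies in (4) equal that of the item, because $2m-t\ge m$. Listed items therefore have positive frequency and error at most $\alpha/4$. This proves the upper bound, and the list also serves as an oracle.

### 4.3 Lower Bound

Suppose an oblivious heavy hitters algorithm has error $\alpha_n=C\sqrt{\varphi(\lceil\log n\rceil)\log d/n}$ for all $n$, where $C\ge1$. Let $W$ be its message length for a uniform item.

Take $n=2^j$ with $2s_0\le j\le\frac12\log d$. The doubling condition gives $\varphi(j)=j^{O(1)}$, so $\alpha_n\to0$ uniformly in $j$ as $d\to\infty$. There are at most $2n^{1/3}$ strings shorter than $j/3$, and Lemma 6 applies to this set. It yields $\Pr[W\ge j/3]=\Omega(1/\varphi(j))$, again uniformly in $j$. The law of $W$ is the same for every $n$, so

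$$3\,\mathbf EW\ \ge\ \sum_{j\ge1}\Pr[W\ge j/3]\ =\ \Omega\Big(\sum_{2s_0\le j\le\frac12\log d}\frac1{\varphi(j)}\Big)=\Omega(S_\varphi).$$

The last step uses monotonicity and doubling of $\varphi$. The reduction in Section 3.1 gives the same bound for oracles, which completes the proof of Theorem 2. ∎

## References

[1] Anonymous. A distributed algorithm for differentially private heavy hitters. Submitted to *NIPS*, 2018.

[2] J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. In *ICML*, 2019.

[3] R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical locally private heavy hitters. In *NIPS*, 2017.

[4] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[5] M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

[6] C. L. Canonne and A. Gentle. Locally private histograms in all privacy regimes. arXiv:2408.04888, 2024.

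[7] M. Cheraghchi. Noise-resilient group testing: Limitations and constructions. In *FCT*, 2009.

[8] I. Csiszár. The method of types. *IEEE Transactions on Information Theory*, 44(6), 1998.

[9] V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. In *ICML*, 2021.

[10] S. Ganguly. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

[11] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[12] P. Indyk, H. Q. Ngo, and A. Rudra. Efficiently decodable non-adaptive group testing. In *SODA*, 2010.

[13] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. In *APPROX-RANDOM*, 2012.

[14] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

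[15] R. Raz. Extractors with weak random seeds. In *STOC*, 2005.

[16] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[17] T. Wang, N. Li, and S. Jha. Locally differentially private heavy hitter identification. arXiv:1708.06674, 2017.

[18] H. Wu and A. Wirth. Asymptotically optimal locally private heavy hitters via parameterized sketches. In *AISTATS*, 2022.

[19] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 64(8), 2018.

[20] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
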